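# A short proof of the Hastings-Metropolis approximation theorem for incomplete data models defined by ODEs

Claude

*Autonomous unpublished manuscript*

## Abstract

When the regression function of an incomplete data model solves an ordinary differential equation (ODE), the non-observed data are simulated using a numerical solution. Donnet and Samson (2007) consider Gaussian noise, a Lipschitz observation function and a scheme of step size $h$ and order $p$, uniformly in the non-observed parameter. They show that a Hastings-Metropolis (H-M) algorithm with the prior among its proposals converges, and that its limit is within $O(h^p)$ of the exact conditional distribution in total variation.

We derive both statements from one observation: a one-sided bound on the difference of two probability measures controls their distance. The proof needs no compactness, no bound on the ODE solution, no estimate of the difference of the normalizing constants and no ergodic theorem. Its constants are explicit. The same inequalities bound the error on the likelihood. Under a moment condition on the prior of the noise level, they bound the error on the posterior distribution and, with the original compactness and smoothness assumptions, give the convergence of the two-block Gibbs sampler. An example shows that the posterior bound fails for unrestricted priors.

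KEYWORDS: Bayesian estimation, Hastings-Metropolis algorithm, Incomplete data model, ODE integration, Total variation distance

## 1 Introduction

Repeated measurements in pharmacokinetics are commonly modeled as

$$y_j=g(t_j,\phi)+\varepsilon_j,\qquad j=1,\dots,J,$$

where $g$ comes from an ODE and the individual parameter $\phi$ is random and non-observed. Stochastic EM algorithms and Gibbs samplers both require draws of $\phi$ given $y$. Two approximations enter these draws: a Markov chain replaces exact sampling, and a numerical solution replaces $g$.

Donnet and Samson (2007) control both approximations in their Theorem 1. We take it as their main theorem, since their bounds on the likelihood and on the posterior distribution are deduced from its proof. They refer to Tierney (1994) for the convergence of the chain. For the numerical error, they bound the regression functions on a compact set, compare the squared residuals, exponentiate, compare the normalizing constants, and linearize for small $h$.

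The error bound now belongs to the stability theory of Bayesian inverse problems (Stuart, 2010). The shortest arguments we know are the following. Sprungk (2020, Theorem 8 and Remark 4) works with log-likelihoods and needs only moments of the regression functions. Cvetković and Lie (2025, Proposition 3.5) separate this bound, by the triangle inequality, into a likelihood term and a normalizing constant term. Christen et al. (2018, Theorem 3.3) are closest to the present paper. They use the Lipschitz continuity of the noise density, an idea we borrow, and obtain a bound of the same form as ours for sufficiently fine discretizations. All these arguments estimate how much the normalizing constant changes.

Our objective is a complete proof without that estimate. The approximate normalizing constant can simply be replaced by the exact one. This moves the whole approximate density in a single direction, and total variation can be measured from either side. The same one-sided principle proves the convergence of the chain. That part is Doeblin's classical argument, with the minorization used for independence samplers by Tierney (1994) and Mengersen and Tweedie (1996). One-sided computations with Bayes' formula are also familiar in filtering: we recall one, for a perturbed prior, in Künsch (2001, Lemma 3.6). Our contribution is the shorter proof, and we claim no priority for the individual inequalities.

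Section 2 introduces the models. Section 3 states the main theorem, which is proved in Appendix A. Section 4 gives the consequences for parameter estimation, and Section 5 shows that the Bayesian bound needs a condition on the prior. Our three theorems are numbered like their counterparts in Donnet and Samson (2007). The convergence of the stochastic approximation EM (SAEM) algorithm, which those authors obtain by reference to Kuhn and Lavielle (2004), is a separate result and is not treated here.

## 2 Models and notations

### 2.1 The exact model

The observations $y=(y_1,\dots,y_J)$ are taken at times $t_j\in[t_0,T]$ and satisfy

$$y_j=g(t_j,\phi)+\varepsilon_j,\qquad \varepsilon_j\sim\mathcal N(0,\sigma^2),\qquad \phi\sim\pi(\cdot;\beta),\tag{$\mathcal M$}$$

with $\phi,\varepsilon_1,\dots,\varepsilon_J$ independent. The parameter is $\theta=(\beta,\sigma^2)$, with $\sigma>0$. The densities $\pi(\cdot;\beta)$ are positive on a Borel set $K\subset\mathbb R^k$ and vanish elsewhere. The regression function is $g=H\circ f$, where $H:\mathbb R^d\to\mathbb R$ and, for $\phi\in K$,

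$$\frac{\partial f}{\partial t}(t,\phi)=F(f(t,\phi),t,\phi)\quad\text{on }[t_0,T],\qquad f(t_0,\phi)=f_0(\phi).$$

The assumptions of Donnet and Samson are:

- **H1:** $K$ is compact, and $0<a<\pi(\phi;\beta)<b$ on $K$, for constants $a,b$ independent of $\phi$ and $\beta$.
- **H2:** $F$ is of class $C^2$ and $f_0$ is of class $C^1$.
- **H3:** $H$ is Lipschitz with constant $L_H$.

We use H1 and H2 only for the convergence of the Gibbs sampler. All functions are taken to be measurable.

### 2.2 The approximate model

Let $f_h$ be the numerical solution with step size $h$. Throughout, $h$ is any step size for which the following bound holds.

**Definition 1** *The scheme has order $p$ if, for a constant $C$ independent of $h$,*

$$\|f(t,\phi)-f_h(t,\phi)\|\le Ch^p\qquad\text{for all }t\in[t_0,T],\ \phi\in K.$$

Uniformity in $\phi$ is also used in the original proof. The model $\mathcal M_h$ is obtained by replacing $g$ with $g_h=H\circ f_h$, and its distributions carry the subscript $h$.

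Put $G(\phi)=(g(t_j,\phi))_{j\le J}$ and $G_h(\phi)=(g_h(t_j,\phi))_{j\le J}$. Under H3, in Euclidean norm,

$$\|G(\phi)-G_h(\phi)\|\le C_0h^p,\qquad C_0=\sqrt J\,L_HC.\tag{1}$$

For given $y$ and $\theta$, define

$$w(\phi)=\exp\Big(-\frac{\|y-G(\phi)\|^2}{2\sigma^2}\Big),\qquad Z=\int_K w(\phi)\,\pi(\phi;\beta)\,d\phi,$$

and define $w_h$ and $Z_h$ likewise from $G_h$. These four quantities lie in $(0,1]$. The conditional densities of $\phi$ in the two models are

$$p_{\phi|Y}=\frac{w\,\pi}{Z},\qquad p_{h,\phi|Y}=\frac{w_h\,\pi}{Z_h}.$$

### 2.3 Total variation distance

For probability measures, let $D(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$. Densities are identified with their measures. Since $\mu-\mu'$ has total mass zero, $D(\mu,\mu')$ is the mass of $(\mu-\mu')^+$ and also that of $(\mu'-\mu)^+$. Hence, for any nonnegative measure $\lambda$,

$$\mu-\mu'\le\lambda\quad\text{or}\quad\mu'-\mu\le\lambda\qquad\Longrightarrow\qquad D(\mu,\mu')\le\operatorname{mass}(\lambda).\tag{2}$$

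## 3 Simulation of the non-observed data

### 3.1 The Hastings-Metropolis algorithm

Fix $y$ and $\theta$. One step from $\phi\in K$, with a proposal density $q(\cdot|\phi)$ on $K$, is as follows.

- Draw a candidate $\xi$ from $q(\cdot|\phi)$.
- Move to $\xi$ with probability
$$\rho(\phi,\xi)=\min\Big\{1,\frac{p_{h,\phi|Y}(\xi)\,q(\phi|\xi)}{p_{h,\phi|Y}(\phi)\,q(\xi|\phi)}\Big\},$$
and otherwise stay at $\phi$.

Let $\phi^{(r)}$ be the state after $r$ steps, and let $q_i$ be the proposal used at step $i$. Choose $\alpha_i\in[0,1]$ such that

$$q_i(\xi|\phi)\ge\alpha_i\,\pi(\xi;\beta)\qquad\text{for all }\phi,\xi\in K.$$

Donnet and Samson combine the prior proposal, for which $\alpha_i=1$, with a random-walk proposal, for which we may take $\alpha_i=0$. The notation also covers mixtures of the two densities.

### 3.2 Convergence

**Theorem 1** *Assume H3 and let the scheme have order $p$.*

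1. *The distribution $p_{h,\phi|Y}$ is stationary for the H-M algorithm on $\mathcal M_h$. For every initial distribution on $K$,*
$$D\big(\operatorname{law}(\phi^{(r)}),\,p_{h,\phi|Y}\big)\le\prod_{i=1}^r(1-\alpha_iZ_h).$$
*In particular, the algorithm converges whenever the prior proposal is used infinitely often.*

2. *With $C_y=C_0/(\sigma Z)$, which does not depend on $h$,*
$$D(p_{\phi|Y},\,p_{h,\phi|Y})\le C_yh^p.$$

This contains Theorem 1 of Donnet and Samson, without H1, H2 or any further smallness condition on $h$. The proof, in Appendix A, uses only what precedes.

**Remark 1** If the proposals are selected at random by an independent mechanism, part 1 applies conditionally on the selections and can then be averaged. When each step independently uses the prior with probability $\alpha>0$, the bound becomes $(1-\alpha Z_h)^r$.

## 4 Estimation of parameters

### 4.1 Maximum likelihood approach

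Let $c_J=(2\pi)^{-J/2}$ be the Gaussian constant. The two likelihoods are

$$p_Y(y;\theta)=c_J\sigma^{-J}Z,\qquad p_{h,Y}(y;\theta)=c_J\sigma^{-J}Z_h.$$

**Theorem 2** *Assume H3 and let the scheme have order $p$. For all $y$ and $\theta$,*

$$|p_Y(y;\theta)-p_{h,Y}(y;\theta)|\le c_JC_0\,\sigma^{-J-1}h^p.$$

The error is thus $O(h^p)$ uniformly on $\{\sigma\ge\sigma_0\}$ for each $\sigma_0>0$. This is part 2 of the original Theorem 2.

**Proof 1** Integrating inequality (3) of Appendix A against $\pi$ gives $|Z-Z_h|\le C_0h^p/\sigma$. Multiply by $c_J\sigma^{-J}$. ∎

### 4.2 Bayesian approach

Let $\theta$ have a prior probability density $p_\theta$, and consider the following condition.

- **H4:** $M=\int\sigma^{-J-1}p_\theta(\theta)\,d\theta<\infty$.

Donnet and Samson state their Theorem 3 with no condition on the prior, but their proof of the error bound uses $\sigma>\sigma_0>0$. H4 holds in that case. It also holds for the Gamma prior on $\sigma^{-2}$ which they suggest, and under which $\sigma$ is not bounded below.

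An iteration of the two-block Gibbs sampler on $\mathcal M_h$ has two steps.

- **Step 1:** draw $\theta$ from its conditional distribution given $(\phi,y)$.
- **Step 2:** update $\phi$ given $(\theta,y)$, either by an exact draw or by a fixed finite sequence of H-M steps. In the latter case, one of the steps has $\alpha_i\ge\alpha$, where $\alpha\in(0,1]$ does not depend on $\theta$.

If $\beta$ and $\sigma^2$ are independent under the prior, they are independent given $(\phi,y)$. Step 1 then coincides with the successive draws of $\sigma^{-2}$ and $\beta$ used by Donnet and Samson. For arbitrary dependent priors, successive draws need not converge: they never pass between two rectangles with disjoint projections whose union carries the prior.

**Theorem 3** *Assume H3 and H4, and let the scheme have order $p$.*

1. *If H1 and H2 also hold, the two-block Gibbs sampler converges in total variation to the joint posterior of $(\theta,\phi)$ in $\mathcal M_h$. The convergence is geometric and uniform in the starting point.*

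2. *With $m=\int p_Y(y;\theta)\,p_\theta(\theta)\,d\theta$,*
$$D(p_{\theta|Y},\,p_{h,\theta|Y})\le\frac{c_JC_0M}{m}\,h^p.$$

**Proof 2** Since $\sigma^{-J}\le1+\sigma^{-J-1}$, we have $\int\sigma^{-J}p_\theta\,d\theta\le1+M$. The marginal likelihoods of both models are therefore finite, and they are positive.

1. The joint posterior is proportional to $p_\theta(\theta)\,\sigma^{-J}w_h(\phi)\,\pi(\phi;\beta)$, and both steps preserve it. Under H2, the ODE solution depends continuously on $\phi$. By H1, H3 and (1), there is thus a constant $B$ with $\|y-G_h\|\le B$ on $K$. For every $\phi\in K$, the density sampled in Step 1 is then at least
$$\ell(\theta)=\frac{a\,\sigma^{-J}e^{-B^2/(2\sigma^2)}\,p_\theta(\theta)}{b\,(1+M)}.$$

   By Appendix A, an H-M step with $\alpha_i\ge\alpha$ has a kernel bounded below by $\alpha Z_h\,p_{h,\phi|Y}=\alpha w_h\pi$. This bound survives composition, on either side, with Markov kernels preserving $p_{h,\phi|Y}$. It also holds for an exact draw.

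   From every starting point, the Gibbs kernel therefore dominates the same nonzero measure $\alpha\,\ell(\theta)\,w_h(\phi)\,\pi(\phi;\beta)\,d\theta\,d\phi$. Iterate part 1 of Lemma 1 in Appendix A.

2. Apply part 2 of Lemma 1 to $u=p_Y(y;\cdot)\,p_\theta$ and $v=p_{h,Y}(y;\cdot)\,p_\theta$. Here $\int u=m$, and Theorem 2 gives $\int|u-v|\le c_JC_0Mh^p$. ∎

## 5 An example with small residual variance

We show that part 2 of Theorem 3 is false under H1–H3 alone. Take $J=d=k=1$, $t_0=0$ and $t_1=T=1$, with

$$F(x,t,\phi)=2t,\qquad f_0(\phi)=\phi,\qquad H(x)=x.$$

Let $\phi$ be uniform on $[0,1]$ for every $\beta$. Then H1–H3 hold. The linearly interpolated Euler scheme with $h=1/N$ has error at most $2h$, so it has order $1$. Moreover,

$$g(1,\phi)=\phi+1,\qquad g_h(1,\phi)=\phi+1-h.$$

For $y=2$ and a standard normal variable $X$,

$$p_Y(2;\theta)=\mathbb P(0\le\sigma X\le1),\qquad p_{h,Y}(2;\theta)=\mathbb P(h\le\sigma X\le1+h).$$

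Give $\sigma$ the prior distribution function $s\mapsto\sqrt s$ on $(0,1)$. The set $\{\sigma\le h\}$ has prior probability $\sqrt h$. On this set,

$$p_Y(2;\theta)\ge\mathbb P(0\le X\le1)>\tfrac13,\qquad p_{h,Y}(2;\theta)\le\mathbb P(X\ge1)<\tfrac16.$$

By dominated convergence, the marginal likelihood $m_h$ of $\mathcal M_h$ tends to $m>0$ as $h\to0$. Comparing the two posterior probabilities of $\{\sigma\le h\}$ gives

$$D(p_{\theta|Y},p_{h,\theta|Y})\ge\sqrt h\,\Big(\frac1{3m}-\frac1{6m_h}\Big)\sim\frac{\sqrt h}{6m},$$

which is not $O(h)$.

## 6 Discussion

Theorem 1 rests on two properties of the Gaussian weight. It is at most one, which gives the convergence of the chain. It is Lipschitz in the residual, which gives the numerical error. In each case, (2) turns a one-sided inequality into the conclusion.

The bounds on $g$ and $g_h$, the comparison of squared residuals and the linearization for small $h$ all disappear from the original proof. The appeal to ergodic theory becomes one displayed line. The later stability proofs are already short, and the saving over them is smaller: their split into two error terms and their estimate of $|Z-Z_h|$ are replaced by asking which of $Z$ and $Z_h$ is larger.

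The original estimate also contains a factor $e^{ch^p/\sigma^2}-1$, whereas the bound of Theorem 2 is a power of $1/\sigma$. This is why it can be integrated directly against a Gamma prior on $\sigma^{-2}$.

## A Convergence of the H-M algorithm and numerical error

**Lemma 1**

1. *Let $P$ be a Markov kernel with a stationary probability $\mu_*$. Suppose that $P(x,\cdot)\ge\nu$ for all $x$, where $\nu$ is a nonnegative measure of mass $\kappa$. Then, for every probability $\mu$,*
$$D(\mu P,\mu_*)\le(1-\kappa)\,D(\mu,\mu_*).$$

2. *Let $u,v\ge0$ have integrals $U,V\in(0,\infty)$. Then*
$$D\Big(\frac uU,\frac vV\Big)\le\frac1U\int|u-v|.$$

**Proof of Lemma 1**

1. The kernel $R(x,\cdot)=P(x,\cdot)-\nu$ is nonnegative, with mass $1-\kappa$. Since $\mu-\mu_*$ has mass zero,
$$\mu P-\mu_*=(\mu-\mu_*)P=(\mu-\mu_*)R\le(\mu-\mu_*)^+R.$$
The last measure has mass $(1-\kappa)D(\mu,\mu_*)$. Apply (2).

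2. Replacing $V$ by $U$ gives
$$\frac uU-\frac vV\le\frac{u-v}U\quad\text{if }V\le U,\qquad\quad \frac vV-\frac uU\le\frac{v-u}U\quad\text{if }V\ge U.$$
In either case, apply (2) with $\lambda=|u-v|/U$. ∎

**Proof of Theorem 1**

1. Write $p_h$ for $p_{h,\phi|Y}$, and let $P$ be the kernel of step $i$, with $q=q_i$. The expression
$$p_h(\phi)\,q(\xi|\phi)\,\rho(\phi,\xi)=\min\big\{p_h(\phi)\,q(\xi|\phi),\ p_h(\xi)\,q(\phi|\xi)\big\}$$
is symmetric in $(\phi,\xi)$, and a rejection leaves the state unchanged. Hence $p_hP=p_h$.

   Since $w_h\le1$, we have $q(\cdot|\phi)\ge\alpha_i\pi\ge\alpha_iZ_h\,p_h$ for every $\phi$. Both terms of the minimum are therefore at least $\alpha_iZ_h\,p_h(\phi)\,p_h(\xi)$. Dividing by $p_h(\phi)>0$ gives $P(\phi,\cdot)\ge\alpha_iZ_h\,p_h$. Apply part 1 of Lemma 1 at each step, starting from $D\le1$.

2. The function $s\mapsto e^{-s^2/2}$ is $1$-Lipschitz, because $|s|e^{-s^2/2}\le1$. By the triangle inequality and (1),
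$$|w-w_h|\le\frac{\|G-G_h\|}{\sigma}\le\frac{C_0h^p}{\sigma}.\tag{3}$$
Part 2 of Lemma 1, with $u=w\pi$ and $v=w_h\pi$, gives $D(p_{\phi|Y},p_{h,\phi|Y})\le C_0h^p/(\sigma Z)$. ∎
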